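# Complexity Analysis of Cutting Plane Methods with Random Violated Constraints for Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many oracle calls are needed to find a point in a nonempty intersection of $d$ closed convex sets in $\mathbb R^m$, $d\ge m\ge2$. Each call reveals one constraint, drawn uniformly from those violated at the query point. We give a cutting plane method that finds an exactly feasible point, with probability at least $2/3$, in $\exp(O(\sqrt{\ln m\,\ln d}))$ calls. The bound requires no interior point, bounding box or condition number. A lower bound for linear inequalities, with repetitions allowed, shows that the method is optimal up to a polynomial for all such $m$ and $d$. In particular, no method is polynomial in $m$ and $\ln d$. For convex quadratic inequalities with $\ln m\ll\ln d\ll m^2$, the optimal number of calls is $\exp\big((1+o(1))\sqrt{\ln d\,\ln(m^2/\ln d)}\,\big)$. Only oracle calls are counted.

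**Keywords:** Convex feasibility problem, cutting planes, constraint generation, Radon point, oracle complexity.

**AMS subject classification:** 90C25, 90C60, 68Q25.

## 1 Introduction

Consider the problem of finding a point in a nonempty set

$$\Gamma=\Gamma_1\cap\dots\cap\Gamma_d\subset\mathbb R^m,$$

where the constraints $\Gamma_i$ are closed and convex, and are too numerous to list. A cutting plane method learns them from an **oracle**, which is shown a point and reports a constraint that the point violates.

The known complexity bounds for such methods depend on the numerical data. Goffin, Luo and Ye [10] assume that $\Gamma$ lies in the unit cube and contains a ball of radius $\epsilon$. They prove that the analytic center method stops after $O^*(m^2/\epsilon^2)$ calls. Under the same assumption, Vaidya's method [18] and its successors, most recently [16], use $O(m\ln(m/\epsilon))$ calls. Dadush, Végh and Zambelli [7] find exact solutions, with bounds that involve a condition number.

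Such dependence is unavoidable if the oracle is free to choose among the violated constraints, as it is in [10]. Even for $m=1$, an oracle that keeps halving an interval defeats every deterministic method making fewer than $d$ calls. We ask what remains of this difficulty when the violated constraint is chosen **at random**.

Random choice is known to help when more access to the system is available. Clarkson's algorithms [5] generate a number of constraints that does not depend on the numerical data, but they sample from the whole list and scan it. The methods of Ashur and Har-Peled [2], and of Angluin and Dohrn [1] in learning theory, know the candidate constraints in advance. Głuch and Urbanke [9] learn from polylogarithmically many random counterexamples, but their queries are votes among several hypotheses, whereas ours must be single points. Bei, Chen and Zhang [3] treat a different oracle, which returns only an index. Our oracle is the one used by the dual simplex method with the random edge rule. Gärtner et al. [8] analyzed that rule in the plane, and Milatz [14] gave lower bounds for it in every fixed dimension. Those bounds concern one particular algorithm.

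In this paper we determine the complexity of the problem over all algorithms, up to a polynomial. Write $\ell=\ln d$ and

$$\Psi(m,d)=\begin{cases}\sqrt{\ell\,\ln(em^2/\ell)}&\text{if }\ell\le m^2,\\[2pt] m\ln(e\ell/m^2)&\text{if }\ell\ge m^2.\end{cases}\tag{1.1}$$

For $d\ge m\ge2$, we show that $e^{O(\Psi)}$ calls suffice for arbitrary closed convex constraints, provided that the oracle returns the whole constraint. We also show that $\Omega(e^{c\Psi})$ calls are necessary, for an absolute constant $c>0$ (Theorem 6.2). The lower bound holds for linear inequalities whose solution set has interior points, when inequalities may be repeated.

Since $\Psi=O(\sqrt{\ln m\,\ln d})$, only $d^{o(1)}$ constraints need to be generated whenever $d$ is superpolynomial in $m$. On the other hand, $d=2^m$ inequalities can require $\exp(\Omega(\sqrt{m\ln m}))$ calls. For convex quadratic inequalities we also find the leading constant in the exponent, in the range $\ln m\ll\ell\ll m^2$ (Theorem 6.3). These results count oracle calls; the computation between calls is exact and unrestricted.

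Our method combines two earlier ideas. One is the recursive use of filtered samples in Schapire's boosting algorithm [17]. The other is the iterated Radon point of Clarkson et al. [6], which Kamp et al. [12] used to combine hypotheses. In the lower bounds, one problem is placed inside the solution set of another, a device familiar from [15] and [4]. The new difficulty is that every violated constraint has some chance of being returned. The inner problem must therefore be satisfied at the points that the algorithm can reach, or be outnumbered there by constraints that it already knows.

Sections 3–5 contain the lower bounds. Section 6 gives the method and the main theorems.

## 2 Preliminaries

A *system* is a list $\Gamma_1,\dots,\Gamma_d$ of closed convex subsets of $\mathbb R^m$, not necessarily distinct, with nonempty intersection $\Gamma$. Let

$$V(y)=\{i:\ y\notin\Gamma_i\}.$$

If $V(y)$ is empty, the oracle called at $y$ says so. Otherwise it draws $i$ uniformly from $V(y)$, using fresh randomness, and returns $i$ and $\Gamma_i$. An algorithm knows $m$ and $d$, may be randomized, and has no other access to the system.

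Let $Q_{\rm conv}(m,d)$ be the least number of calls with which some algorithm outputs a point of $\Gamma$, with probability at least $2/3$, on every system. Define $Q_{\rm quad}$ and $Q_{\rm lin}$ in the same way for convex quadratic and for linear inequalities. Then

$$1\le Q_{\rm lin}\le Q_{\rm quad}\le Q_{\rm conv}.$$

All three are nondecreasing in $m$ and $d$, because unused variables and trivial inequalities can be added.

Radon's theorem states that any $m+2$ points of $\mathbb R^m$ can be divided into two groups whose convex hulls meet. A point common to both hulls is a *Radon point*; we select one by a fixed rule. The following lemma collects standard consequences of the theorems of Radon, Helly and Sauer, for which see [13].

**Lemma 2.1**

*i) If $z$ is a Radon point of $y_1,\dots,y_{m+2}$, then each index in $V(z)$ belongs to at least two of the sets $V(y_i)$.*

*ii) The point of least norm in the intersection of any subfamily of the constraints is also the point of least norm in the intersection of at most $m$ of them.*

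*iii) For quadratic inequalities there are at most $(d+1)^{(m+1)(m+2)/2}$ different sets $V(y)$.*

**Proof.**
i) A convex set that contains all but one of the points contains one of the two groups. Hence it contains $z$.

ii) Let $\bar y$ be the point in question; we may assume $\bar y\ne0$. The subfamily and the open ball $\{y:\|y\|<\|\bar y\|\}$ have no common point. By Helly's theorem, this is already true of at most $m+1$ of these sets. The ball is one of them, since $\Gamma\ne\emptyset$.

iii) Put $D=(m+1)(m+2)/2$. A quadratic inequality is violated at $y$ when its coefficient vector lies in a homogeneous open halfspace of $\mathbb R^D$ determined by $y$. These halfspaces have VC dimension $D$. By Sauer's lemma they cut at most $\sum_{i\le D}\binom di\le(d+1)^D$ subsets from $d$ vectors. **Q.E.D.**

The hard systems below depend on independent *secrets* $\theta_1,\dots,\theta_T$, each uniform on $\{1,\dots,n\}$. Against such a random system it is enough to consider deterministic algorithms. Throughout Sections 3–5, $b\ge2$ and $q\ge1$ are integers. We use the estimates

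$$bq\le b^q\le b+b^2+\dots+b^q\le2b^q.$$

## 3 Hard Systems of Quadratic Inequalities

Take $b$ complete $b$-ary trees with $q$ levels each, and regard their roots as siblings. Leaves have height $0$ and roots have height $q-1$. Number the $T=b+\dots+b^q$ nodes in preorder, and let $n=4T^2$.

Let $S(t)$ be the subtree of node $t$, including $t$. Let $F(t)$ be the union of the subtrees of $t$ and of its later siblings. Both are intervals of integers that begin at $t$. For $t>1$, the *predecessor* $p(t)$ is the previous sibling of $t$ if there is one, and its parent otherwise. Thus the interval $[p(t),t-1]$ equals $S(p(t))$ in the first case and $\{p(t)\}$ in the second.

View $\mathbb R^{2bq}$ as a product of $bq$ planes, indexed by pairs $(h,j)$. A node of height $h$ that is the $j$th among its siblings *uses* plane $(h,j)$. In each plane, with coordinates $(u,w)$, impose the *domain constraints*

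$$u^2\le w,\qquad w\le1.$$

Let $\Omega$ be the set that they define. Define scales $\Delta_t$ and products $\pi(I)$ recursively by

$$\Delta_t=\frac1{2n}\sqrt{\pi([1,t-1])},\qquad \pi(I)=\prod_{s\in I}\frac{\Delta_s^2}{32}.$$

Then $\Delta_1=1/(2n)$ and $\Delta_{t+1}\le\Delta_t/2$.

Let $c_t$ be the sum of $\theta_s\Delta_s$ over the nodes $s\le t$ that use the same plane as $t$. We have $0\le c_t\le1$. With $(u,w)$ the coordinates of that plane, put

$$a_t(y)=\tfrac14(w-2c_tu+c_t^2).$$

On $\Omega$,

$$\tfrac14(u-c_t)^2\le a_t(y)\le1.\tag{3.1}$$

We say that $y\in\Omega$ *guesses* $\theta_t$ if $a_t(y)<2\pi(\{t\})$. By (3.1) this forces $|u-c_t|<\Delta_t/2$. So, given $y$ and the earlier secrets, at most one value of $\theta_t$ is guessed.

The remaining constraints are linear. We call them *keys*:

$$K_1:\ a_1(y)\le\pi(F(1)),\qquad K_t:\ a_t(y)\le\pi(F(t))+\frac{a_{p(t)}(y)}{2\pi([p(t),t-1])}\quad(t>1).$$

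The key $K_t$ depends only on $\theta_1,\dots,\theta_t$. By (3.1), for $t>1$ it holds at every $y\in\Omega$ with

$$a_{p(t)}(y)\ge2\pi([p(t),t-1]).\tag{3.2}$$

In particular it holds unless $y$ guesses the secret of the predecessor.

**Lemma 3.1**

*i) Some point of $\Omega$ satisfies all the keys.*

*ii) Let $y\in\Omega$, let $I$ be $S(p)$ or $F(p)$ for a node $p$, and let $v\in I$. If $a_p(y)<2\pi(I)$ and $y$ satisfies $K_{p+1},\dots,K_v$, then $y$ guesses $\theta_v$.*

**Proof.**
i) In each plane take $(u,w)=(c,c^2)$, where $c=c_s$ for the last node $s$ that uses the plane. Fix $t$ and let $f=\max F(t)$. No other node of $F(t)$ uses the plane of $t$. Therefore

$$0\le c-c_t\le n\sum_{s>f}\Delta_s\le\sqrt{\pi([1,f])}.$$

Hence $0\le a_t\le\pi([1,f])\le\pi(F(t))$ for every $t$, and all the keys hold.

ii) We use induction on $v-p$. The case $v=p$ follows from $\pi(I)\le\pi(\{p\})$. Otherwise, let $t$ be the first child of $p$ if $v\in S(p)$, and the next sibling of $p$ if not. Then $p(t)=p$ and $v\in F(t)$. Moreover, $[p,t-1]$ and $F(t)$ are disjoint subsets of $I$. The key $K_t$ gives

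$$a_t(y)<\pi(F(t))+\frac{\pi(I)}{\pi([p,t-1])}\le2\pi(F(t)).$$

Now apply the induction hypothesis to $t$ and $F(t)$. **Q.E.D.**

**Lemma 3.2** *If $m\ge2bq$ and $\ln d\ge\frac12q(q+7)\ln(2b)$, then $Q_{\rm quad}(m,d)>b^q/8$.*

**Proof.** Repeat each key of height $h$ exactly $\mu_h$ times, where

$$\mu_{q-1}=1,\qquad\mu_{h-1}=2(2b)^h\mu_h.$$

The number of copies of keys is $d_0\le T\mu_0\le(2b)^{q(q+1)/2}$. Repeat each domain constraint $Td_0$ times. The system then has at most $d_0(1+2bqT)\le d_0(2b)^{3q}\le d$ members.

Consider an algorithm making $Q\le T/8$ calls. We run it against a simulator that discloses the secrets in order. Let $t$ be the number disclosed before the current query $y$. The simulation is abandoned if $t$ reaches $T$.

If $y\notin\Omega$, the simulator returns a random violated copy of a domain constraint.

If $y\in\Omega$, it discloses $\theta_{t+1}$, and is abandoned if $y$ guesses this secret. Call a key $K_s$ *armed* if $s>t+1$, $p(s)\le t$, and (3.2) fails for $s$. The simulator scans all copies of keys in a uniformly random order:

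- a copy of one of $K_1,\dots,K_{t+1}$ is tested;
- at a copy of an armed key $K_s$, the secrets up to $\theta_s$ are disclosed and the key is tested;
- all other copies are skipped.

It returns the first violated copy that it finds. There is one, because Lemma 3.1(ii), with $I=F(1)$, shows that $K_1,\dots,K_{t+1}$ cannot all hold.

The simulator never consults an undisclosed secret, so these remain independent and uniform. We bound the probabilities of three events.

*First event: a query, or the output, guesses a secret that is undisclosed at that time.* Its probability is at most $(Q+1)T/n\le1/4$. Outside this event every skipped key satisfies (3.2). The scan then produces an answer of the true oracle.

*Second event: the true oracle returns a key at a query outside $\Omega$.* Its probability is at most $Q/T\le1/8$.

*Third event: $t$ reaches $T$.* Let $K_s$ be armed, of height $h$, and let $p=p(s)$. Since $s>p+1$, the node $p$ is the previous sibling of $s$, and $S(p)=[p,s-1]$ contains $t+1$. Thus $p$ is a proper ancestor of $t+1$. It follows that $h\ge1$, that at most one key of each height is armed, and that $s-t\le|S(p)|\le2b^h$.

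By Lemma 3.1(ii), one of $K_{p+1},\dots,K_{t+1}$ is violated. That key has height less than $h$, so it has at least $\mu_{h-1}$ copies. The scan therefore reaches $K_s$ with probability at most $\mu_h/\mu_{h-1}$. The expected increase of $t$ in one call is at most

$$1+\sum_{h\ge1}2b^h\frac{\mu_h}{\mu_{h-1}}\le1+\sum_{h\ge1}2^{-h}=2.$$

By Markov's inequality, the third event has probability at most $2Q/T\le1/4$.

If none of the three events occurs, the simulated run agrees with a true run, and the output does not guess $\theta_{t+1}$. The output then lies outside $\Omega$ or, by Lemma 3.1(ii), violates a key. So the algorithm succeeds with probability at most $5/8<2/3$. **Q.E.D.**

## 4 Hiding Secrets in Polygons

The construction above uses the curvature of the parabola at very small scales. An approximating polygon would have far too many sides. For linear inequalities we therefore use many small polygons, which must themselves be hidden until they are needed.

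From now on each inequality has a *rank*, a nonnegative integer. Inequalities of lower rank will be repeated much more often. In a given family, the violated inequalities of the lowest rank that occurs are called *leading*.

Let $N=3n+1$, and for $c=0,\dots,N$ put

$$\omega_c(u,w)=cu+(N-c)w-c(N-c).$$

As a function of $c$, this is a monic quadratic polynomial. Every monic quadratic $f$ arises in this way, from $u=f(N)/N$ and $w=f(0)/N$.

**Lemma 4.1**

*i) If all $\omega_c\ge0$, then $\min(\omega_{3\sigma},\omega_{3\sigma+1})<1$ for at most one $\sigma\in\{1,\dots,n\}$.*

*ii) If $u,w\ge N$, then all $\omega_c\ge1$.*

*iii) Given $\sigma\in\{1,\dots,n\}$ and $s,s'\in[0,1]$, there is $(u,w)\in[0,N]^2$ with $\omega_{3\sigma}=s$, $\omega_{3\sigma+1}=s'$ and all $\omega_c\ge0$.*

**Proof.**
i) Indices belonging to different values of $\sigma$ differ by at least two. For $c'\ge c+2$,

$$\omega_c+\omega_{c'}=\omega_{c+1}+\omega_{c'-1}+2(c'-c-1)\ge2.$$

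ii) We have $\omega_c\ge N^2-N^2/4$.

iii) Define $f(3\sigma+i)=i(i-1)+(1-i)s+is'$. For each integer $i$, this value lies between $i^2$ and $(i-1)^2$. Hence $0\le f(c)\le N^2$ for $c=0,\dots,N$. **Q.E.D.**

We now define a *selector*. It is a system in variables $x\in\mathbb R^{m'}$ and a relaxation parameter $\tau\ge0$. It depends on $b$ secrets $\sigma_1,\dots,\sigma_b\in\{1,\dots,n\}$ and on a number $\eta\in(0,1)$, and it uses the ranks $0,\dots,r-1$. There are two kinds.

- The **parallel** selector has $(m',r)=(2b,1)$ and $(u_j,w_j)=(x_{2j-1}+\tau,\ x_{2j}+\tau)$.
- The **nested** selector has $(m',r)=(2,b)$, $(u_1,w_1)=(x_1+\tau,\ x_2+\tau)$, and
$$(u_{j+1},w_{j+1})=\frac{2N}\eta\Big(\omega_{3\sigma_j}(u_j,w_j),\ \omega_{3\sigma_j+1}(u_j,w_j)\Big).$$

For $j=1,\dots,b$, *polygon $j$* consists of the inequalities $\omega_c(u_j,w_j)\ge0$. The *walls* are the inequalities of all the polygons, together with the box $|x_i|\le N(1+\tau)$. Put

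$$\alpha_0=\tau,\qquad\alpha_j=\omega_{3\sigma_j}(u_j,w_j)+\tau.$$

Choose $A\ge1$ so that $\alpha_j\le A(1+\tau)$ on the box, for all $j$, all $\tau\ge0$ and all secrets. Let $D=4A/\eta$ and $\tau_1=\eta/(2D^b)$. The *keys* are

$$K_j:\ \alpha_j\le D\alpha_{j-1}\quad\text{(parallel)},\qquad K_j:\ \alpha_j\le\eta/2+D^j\tau\quad\text{(nested)}.$$

In the parallel selector all ranks are $0$. In the nested selector the box has rank $0$, while polygon $j$ and $K_j$ have rank $j-1$.

Both $\alpha_j$ and $K_j$ depend only on $\sigma_1,\dots,\sigma_j$. The slack of every wall increases strictly with $\tau$. The same holds for the keys, because the coefficient of $\tau$ in $\alpha_j$ lies in $[1,A]$ and $D>A$.

We say that $(x,\tau)$ *guesses* $\sigma_j$ if polygon $j$ holds and $\min(\omega_{3\sigma_j},\omega_{3\sigma_j+1})<1$ at $(u_j,w_j)$. By Lemma 4.1(i), at most one value of $\sigma_j$ is guessed, given the point and the earlier secrets.

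**Lemma 4.2** *Both selectors have the following properties.*

*i) For $\tau=0$, some $x$ satisfies all walls and keys.*

*ii) Suppose that all walls hold. Then $\alpha_j\ge\tau$ for all $j$. If $K_j$ is leading among the keys and $j\ge2$, then $\alpha_{j-1}\le\eta$. If all keys hold and $\tau\le\tau_1$, then $\alpha_b\le\eta$.*

*iii) Let $0\le i\le b$, and suppose that none of $\sigma_{i+1},\dots,\sigma_b$ is guessed. Then the leading walls depend only on $\sigma_1,\dots,\sigma_i$. If all walls hold, then $\alpha_j\ge1$ for every $j>i$.*

**Proof.**
i) In the parallel case, apply Lemma 4.1(iii) in each plane with $s=s'=0$. In the nested case, do this for $j=b$ and then work backwards. Given $(u_{j+1},w_{j+1})\in[0,N]^2$, apply the lemma with

$$(s,s')=\frac\eta{2N}(u_{j+1},w_{j+1}).$$

This gives $(u_j,w_j)\in[0,N]^2$ in polygon $j$, with $\alpha_j\le\eta/2$.

ii) The first claim follows from polygon $j$, and the last from the choice of $\tau_1$. Let $K_j$ be leading, with $j\ge2$. In the parallel case,

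$$D\alpha_{j-1}<\alpha_j\le A(1+\tau)\le A(1+\alpha_{j-1}),$$

so $\alpha_{j-1}<A/(D-A)\le\eta$. In the nested case $D^j\tau<A(1+\tau)$, so $\tau\le2A/D^j$. The key $K_{j-1}$ has lower rank and therefore holds. Hence $\alpha_{j-1}\le\eta/2+2A/D=\eta$.

iii) In the parallel case the walls do not depend on the secrets, and the second claim follows from the definition of a guess.

In the nested case we may assume $i<b$. The box and polygons $1,\dots,i+1$ depend only on $\sigma_1,\dots,\sigma_i$, and have lower rank than the other polygons. So we are done if one of them is violated. Otherwise, since $\sigma_{i+1}$ is not guessed, both $\omega_{3\sigma_{i+1}}$ and $\omega_{3\sigma_{i+1}+1}$ are at least $1$ at $(u_{i+1},w_{i+1})$. By Lemma 4.1(ii) and induction, $\omega_c(u_j,w_j)\ge1$ for all $c$ and all $j>i+1$. Thus all walls hold, and $\alpha_j\ge1$ for $j>i$. **Q.E.D.**

## 5 Hard Systems of Linear Inequalities

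A *labyrinth* of type $(m,T,\lambda,M)$ consists of the following data.

- There is a list of $M$ inequalities $h(y,\tau)\ge0$, affine in $(y,\tau)\in\mathbb R^m\times\mathbb R$ and strictly increasing in $\tau$. Their coefficients are functions of $\theta\in\{1,\dots,n\}^T$. Each has a fixed rank in $\{0,\dots,\lambda-1\}$.
- For each $(y,\tau)$, each $s$ and each $\theta_1,\dots,\theta_{s-1}$, at most one value of $\theta_s$ is declared to be *guessed*.
- There is a tolerance $\tau_0>0$.

Two conditions are required.

1. For every $\theta$, the inequalities have a solution with $\tau=0$.
2. Let $0\le t<T$ and $\tau\ge0$, and suppose that $(y,\tau)$ guesses none of $\theta_{t+1},\dots,\theta_T$. Then every leading inequality depends only on $\theta_1,\dots,\theta_{t+1}$. If also $\tau\le\tau_0$, then some inequality is violated.

The empty list is a labyrinth of type $(0,0,0,0)$. The next lemma forces an algorithm to pass through $b$ copies of a labyrinth in turn. All the copies use the same variables and the same ranks.

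**Lemma 5.1** *Let $(m',r)$ be $(2b,1)$ or $(2,b)$. If there is a labyrinth of type $(m,T,\lambda,M)$, then there is one of type*

$$\big(m+m',\ \ b(T+1),\ \ \lambda+2r,\ \ bM+b(N+2)+2(m+m')\big).$$

**Proof.** The new secrets are, in order, $\sigma_1$, then $T$ secrets for copy 1, then $\sigma_2$, then $T$ secrets for copy 2, and so on. There are finitely many choices of secrets, so the constants below can be chosen independently of them.

Let $y_j^\circ$ be a solution of the given labyrinth at $\tau=0$, chosen as a function of the secrets of copy $j$. Take $R\ge1$ with $\|y_j^\circ\|_\infty\le R$. Take $\kappa\in(0,\frac12]$ so small that all inequalities of that labyrinth hold at $(y_j^\circ+z,\tau_0/2)$ whenever $\|z\|_\infty\le2\kappa R$. Define

$$\phi_1(y)=y,\qquad\phi_{j+1}(y)=\big(\phi_j(y)-y_j^\circ\big)/\kappa.$$

The map $\phi_j$ depends only on the secrets of earlier copies. Each $h$ is affine and strictly increasing in its last argument. Hence there is $C>0$ such that, for all $h$ and $j$,

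$$h\big(\phi_j(y),\ \tau_0/2+C\alpha\big)\ge0\quad\text{whenever }\alpha\ge1\text{ and }\|y\|_\infty\le4R\alpha.\tag{5.1}$$

Take the selector with parameters $(m',r)$ and $\eta=\min\{\frac12,\tau_0/(2C)\}$. The new labyrinth has variables $(x,y)$ and tolerance $\tau_1$. Its inequalities are:

- the walls of the selector, with their ranks, and the box $|y_i|\le2R(1+\tau)$, with rank $0$;
- for each $j$, *copy $j$*, which consists of the inequalities $h(\phi_j(y),\tau_0/2+C\alpha_j)\ge0$, with ranks increased by $r$;
- the keys of the selector, with ranks increased by $r+\lambda$.

All slacks increase strictly with $\tau$, and the counts are as stated. A secret $\sigma_j$ is guessed as in the selector. A secret of copy $j$ is guessed if $(\phi_j(y),\tau_0/2+C\alpha_j)$ guesses it in the given labyrinth.

*Condition 1.* Take $x$ from Lemma 4.2(i), and define $y$ by $\phi_b(y)=y_b^\circ$. Since $\phi_j(y)=y_j^\circ+\kappa\phi_{j+1}(y)$, we have $\|\phi_j(y)\|_\infty\le2R$ for all $j$. So the box holds. Each copy holds by the choice of $\kappa$, because $\alpha_j\ge0$.

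*Condition 2.* Let $t<b(T+1)$, and suppose that no secret after the first $t$ is guessed. Let $i$ be the number of $\sigma_j$ among the first $t$ secrets. If $i\ge1$, write $t=(i-1)(T+1)+1+s$ with $0\le s\le T$. There are three cases.

First suppose that a wall or the box for $y$ is violated. The leading inequalities are then walls or belong to that box, and Lemma 4.2(iii) applies.

In the other two cases these inequalities all hold. For $j>i$, Lemma 4.2 then gives $\alpha_j\ge\max(1,\tau)$. Thus $\|y\|_\infty\le4R\alpha_j$, and copy $j$ holds by (5.1).

Next suppose that some copy is violated. Each leading inequality belongs to a copy $j\le i$ and is leading within that copy. If $j<i$ or $s=T$, it depends only on the first $t$ secrets. Otherwise, condition 2 for the given labyrinth shows that it depends only on the first $t+1$.

Finally suppose that all copies hold. We claim that, for $1\le j\le b$,

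$$\alpha_j\le\eta\quad\Longrightarrow\quad t\ge j(T+1).\tag{5.2}$$

Indeed, $\alpha_j<1$ forces $j\le i$, and the claim is clear for $j<i$. For $j=i$, copy $i$ holds with parameter $\tau_0/2+C\alpha_i\le\tau_0$. By condition 2 this is possible only if $s=T$, which proves (5.2).

The key $K_j$ depends on the first $(j-1)(T+1)+1$ secrets. If it is leading, then either $j=1$, or Lemma 4.2(ii) and (5.2) give $t\ge(j-1)(T+1)$. In both situations it depends only on the first $t+1$ secrets. If all keys held and $\tau\le\tau_1$, the same two facts would give $t\ge b(T+1)$, which is false. **Q.E.D.**

**Lemma 5.2** *We have $Q_{\rm lin}(m,d)\ge b^q$ in each of the following cases:*

*i) $m\ge2bq$ and $\ln d\ge34q^2\ln b$;*

*ii) $m\ge2q$ and $\ln d\ge34bq^2\ln b$.*

*The bound holds even for systems whose solution set has interior points.*

**Proof.** Let $T=b+\dots+b^q$ and $n=10T^2$. Starting from the empty list, apply Lemma 5.1 $q$ times. Use the parallel selector in case (i) and the nested selector in case (ii). The result has dimension $m'q$, $T$ secrets and $\lambda=2rq$ ranks. Each application replaces $M$ by at most $b(M+N+2+4q)\le b(M+4n)$. Thus, at the end, $M\le4nT=40T^3$.

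Fix $\tau=\tau_0$. A solution for $\tau=0$ now satisfies every inequality strictly. Let

$$\rho=10MT\le400T^4\le6400\,b^{4q}\le b^{17q},$$

and repeat each inequality of rank $i$ exactly $\rho^{\lambda-1-i}$ times. The system has at most $\rho^\lambda\le b^{34rq^2}\le d$ members. At an infeasible point, the oracle returns a copy of a leading inequality except with probability at most $M/\rho$. Given that it does so, the copy is uniformly distributed.

Consider an algorithm making $T-1$ calls, and regard its output as a $T$th query. A simulator answers the $t$th query using only the inequalities that depend on $\theta_1,\dots,\theta_t$ alone. It returns a random copy of a leading member of this family, or a fixed answer if there is none.

In the simulated run, the $t$th query is independent of $\theta_t,\dots,\theta_T$. The probability that it guesses one of these, for some $t$, is at most $T^2/n=1/10$. If there is no such guess, condition 2 has two consequences. The simulator always uses the leading inequalities of the whole system, and the output is infeasible. The true run can then be coupled to the simulated one, with a further probability of disagreement of at most $TM/\rho=1/10$. So the algorithm succeeds with probability at most $1/5$. **Q.E.D.**

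## 6 The Cutting Plane Method from Radon Points: Convergence and Complexity

The method keeps a list of at most $m+2$ earlier query points. Each has a *level* and a set of *retained* constraints that it violates. Points of higher level will violate fewer constraints. The parameters are an integer $k\ge1$ and sample sizes $n_0,\dots,n_{k-1}$.

- **Step 0**

  Start with an empty list.

- **Step 1**

  Choose a point $y$ that satisfies all retained constraints, and set $j=0$.

- **Step 2**

  If $j=k$, output $y$ and stop. Otherwise call the oracle $n_j$ times at $y$; if $y$ is feasible, output it and stop.

  Discard every answer that is violated by a point already on the list. Append $y$ to the list with level $j$, and retain the other answers with it.

- **Step 3**

  If the list has fewer than $m+2$ points, go to Step 1.

  Otherwise let $y$ be the Radon point of the list. Delete all points of level $j$, together with their retained constraints. Set $j:=j+1$ and go to Step 2.

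Step 1 is always possible, since $\Gamma\neq\emptyset$. For general convex constraints we take the point of least norm. For linear or quadratic inequalities any choice will do, for instance an approximate analytic center as in [10] when one exists.

Put

$$P_i=\binom{m+2+i}{i}.$$

**Lemma 6.1** *Step 2 is entered at most $P_k$ times. At most $P_{k-j}$ points are appended with level $j$.*

**Proof.** Consider the sequence of levels on the list just after a point is appended. It is nonincreasing and has length at most $m+2$. The next such sequence is obtained either by adding a final $0$, or by replacing the final block of $j$'s with one $j+1$. So the sequences increase lexicographically and never repeat.

There are $P_{k-j}-1$ nonempty nonincreasing sequences of length at most $m+2$ with entries in $\{j,\dots,k-1\}$. This proves the second claim. Taking $j=0$ and counting the output proves the first. **Q.E.D.**

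**Lemma 6.2** *Each retained constraint is violated by exactly one point of the list. The Radon point in Step 3 satisfies all constraints retained before the deletion.*

**Proof.** The second statement follows from the first by Lemma 2.1(i). We prove the first by induction. A point that enters Step 2 satisfies all retained constraints, by Step 1 or by the second statement. The constraints newly retained with it are violated by it and satisfied by the earlier points. Deletions preserve the property. **Q.E.D.**

For the given system, let $\mathcal V$ be the family of the sets $V(y)$ over all points $y$ that the method can generate in any run.

**Theorem 6.1** *Let $\gamma_0,\dots,\gamma_{k-1}\ge1$ satisfy $\gamma_0\cdots\gamma_{k-1}\ge d$. Let $\Lambda\ge\ln(3P_k|\mathcal V|)$ and $n_j=\lceil(m+2)\gamma_j\Lambda\rceil$. Then the method outputs a point of $\Gamma$ with probability at least $2/3$, and the number of calls is at most*

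$$2(m+2)\Lambda\sum_{j=0}^{k-1}P_{k-j}\gamma_j.\tag{6.1}$$

**Proof.** The bound (6.1) follows from Lemma 6.1.

When $y$ is appended with level $j$, let $U(y)$ be the set of indices in $V(y)$ that no earlier point of the list violates. The answers retained with $y$ are exactly those in $U(y)$. Suppose that $A\in\mathcal V$ satisfies

$$|A\cap U(y)|\ge\frac{|V(y)|}{(m+2)\gamma_j}.\tag{6.2}$$

Given the past, all $n_j$ answers miss $A\cap U(y)$ with probability at most $e^{-\Lambda}$. Take a union bound over $A$ and over the at most $P_k$ appended points. With probability at least $2/3$, every set satisfying (6.2) contains a constraint retained with $y$. Assume that this is so.

Put $d_j=d/(\gamma_0\cdots\gamma_{j-1})$, a nonincreasing sequence. We show by induction that every point of level $j$ violates at most $d_j$ constraints, and strictly fewer if $j\ge1$. Level $0$ is trivial.

Let $z$ be a Radon point of level $j+1$. It comes from a list $y_1,\dots,y_{m+2}$ with levels $j_i\ge j$. Deletions remove only a final part of the list, so the points preceding $y_i$ are the same as when it was appended. Hence the sets $U(y_i)$ partition $\bigcup_iV(y_i)$, which contains $V(z)$.

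By Lemma 6.2, $V(z)$ contains no retained constraint. So (6.2) fails for $A=V(z)$ at each $y_i$, and

$$|V(z)|=\sum_{i=1}^{m+2}|V(z)\cap U(y_i)|<\sum_{i=1}^{m+2}\frac{d_{j_i}}{(m+2)\gamma_{j_i}}=\sum_{i=1}^{m+2}\frac{d_{j_i+1}}{m+2}\le d_{j+1}.$$

Since $d_k\le1$, a point of level $k$ is feasible. **Q.E.D.**

**Theorem 6.2** *There are absolute constants $c,C>0$ such that, for all $d\ge m\ge2$ and with $\Psi$ as in (1.1),*

$$c\,e^{c\Psi(m,d)}\le Q_{\rm lin}(m,d)\le Q_{\rm conv}(m,d)\le e^{C\Psi(m,d)}.$$

**Proof.** *Upper bound.* Use the point of least norm in Step 1. By Lemma 2.1(ii), it has at most $(d+1)^m$ possible values. Apart from early termination, the order of the steps does not depend on the answers. So each generated point is determined by its position in the run and by the points chosen in Step 1. Therefore

$$|\mathcal V|\le P_k(d+1)^{mP_k},$$

and we may take $\Lambda=O(mP_k\ell)$. With $\gamma_j=d^{1/k}$, and since $k\le P_k$, Theorem 6.1 gives

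$$\ln Q_{\rm conv}\le\frac\ell k+3\ln P_k+2\ln m+\ln\ell+O(1).\tag{6.3}$$

Suppose that $\ell\le m^2$. The function $\Psi$ is nondecreasing in $\ell$, and $\ell\ge\ln m$, so $\Psi\ge\ln m$. Let $g=\ln(em^2/\ell)$ and $k=\lceil\sqrt{\ell/g}\,\rceil\le m$. Since $g=O(\ln m)=O(\ell)$, we have $k=O(\sqrt{\ell/g})$. Then $\ell/k\le\Psi$ and

$$\ln P_k\le k\ln(3em/k)=O(kg)=O(\Psi).$$

Suppose that $\ell\ge m^2$. Let $k=\lceil\ell/m\rceil$. Then $\ell/k\le m\le\Psi$ and

$$\ln P_k\le(m+2)\ln\Big(e+\frac{ek}{m+2}\Big)=O(\Psi).$$

In both cases the remaining terms of (6.3) are also $O(\Psi)$.

*Lower bound.* If $\ell<52$, then $m\le d$ is bounded, and so is $\Psi$. The claim then follows from $Q_{\rm lin}\ge1$. Assume $\ell\ge52$.

Suppose that $\ell\le m^2$. Put $s=m/\sqrt\ell\in[1,m]$ and

$$b=\max\{2,\lfloor s^{1/34}\rfloor\},\qquad q=\Big\lfloor\sqrt{\ell/(34\ln b)}\Big\rfloor.$$

We have $34\ln b\le\max(34\ln2,\ln m)\le\ell$, so $q\ge1$. Also $2bq\le4s\sqrt{\ell/(34\ln2)}\le m$. Lemma 5.2(i) gives

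$$\ln Q_{\rm lin}\ge q\ln b\ge\tfrac12\sqrt{\ell\ln b/34}=\Omega(\Psi),$$

because $\ln b=\Omega(1+\ln s)$.

Suppose that $\ell\ge m^2$. Put

$$q=\lceil m/40\rceil,\qquad b=\big\lfloor\sqrt{\ell/13}\,/q\big\rfloor.$$

Then $2q\le m$. We have $b\ge2$, since $q=1$ for $m\le40$ and $q\le m/20$ otherwise. Moreover, $34bq^2\ln b\le34b^2q^2/e\le\ell$. Lemma 5.2(ii) gives

$$\ln Q_{\rm lin}\ge q\ln b=\Omega\big(m\ln(e\ell/m^2)\big).$$

**Q.E.D.**

Points of high level are rare, so the method can afford larger samples at them. For quadratic inequalities this yields the optimal constant in the exponent.

**Theorem 6.3** *Let $m,d\to\infty$ in such a way that $\ell/\ln m\to\infty$ and $\ell/m^2\to0$. Then*

$$\ln Q_{\rm quad}(m,d)=(1+o(1))\sqrt{\ell\,\ln(m^2/\ell)}.$$

**Proof.** Put $g=\ln(m^2/\ell)$. The assumptions give $g\to\infty$ and $\ell/g\to\infty$. They also give $\ln m=o(\sqrt{\ell g})$: this is clear when $\ell\ge m$, and otherwise $g\ge\ln m$. Fix $\epsilon\in(0,1)$.

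For the upper bound, take

$$k=\big\lceil2(1+\epsilon)\sqrt{\ell/g}\,\big\rceil,\qquad\gamma_j=(m/k)^j.$$

Then $k\to\infty$ and $\ln(m/k)=(1+o(1))g/2$. Consequently

$$\ln(\gamma_0\cdots\gamma_{k-1})=\tfrac12k(k-1)\ln(m/k)=\big((1+\epsilon)^2+o(1)\big)\ell,$$

which is eventually at least $\ell$. For $i<k$ we have $P_{i+1}/P_i=(m+3+i)/(i+1)\ge m/k$. Hence $P_{k-j}\gamma_j\le P_k$ for all $j$. By Lemma 2.1(iii), we may take $\Lambda=O(m^4)$. Now (6.1) gives

$$\ln Q_{\rm quad}\le k\ln(3em/k)+O(\ln m)=(1+\epsilon+o(1))\sqrt{\ell g}.$$

For the lower bound, take

$$b=\lfloor m/\sqrt\ell\rfloor,\qquad q=\big\lfloor2(1-\epsilon)\sqrt{\ell/g}\big\rfloor.$$

Eventually $2bq\le4m/\sqrt g\le m$, and

$$\tfrac12q(q+7)\ln(2b)=\big((1-\epsilon)^2+o(1)\big)\ell\le\ell.$$

Lemma 3.2 gives $\ln Q_{\rm quad}\ge q\ln b-\ln8=(1-\epsilon-o(1))\sqrt{\ell g}$. Since $\epsilon$ is arbitrary, the theorem follows. **Q.E.D.**

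The upper bounds do not need exact uniformity. Suppose that, given the past, the oracle returns each violated constraint with probability at least $\beta/|V(y)|$. Then the proof of Theorem 6.1 applies with $\Lambda/\beta$ in place of $\Lambda$.

For linear or quadratic constraints, the method also minimizes a known convex objective. Let Step 1 minimize the objective over the retained constraints, assuming that these minima are attained. Every generated point then has value at most the optimum, because Radon points are convex combinations. A feasible output is therefore optimal.

We have not determined the leading constant in the exponent for linear inequalities alone. Nor have we bounded the bit length of the points that the method generates; in the Turing model of [11], that would be needed for a bound on running time.
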